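# Continuity Limits of Stable and Budget-Feasible Coalition Formation: A Fixed-Point Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered federated learning, transfers are computed from estimated coalition values, so they should vary continuously with those values. Hasan showed that budget-feasible symmetric pairwise transfers support a Nash-stable partition that pays participants at least a $1-\delta$ fraction of optimal welfare, provided that the coordinator retains at most a $\delta$ fraction at the optimum. We study how far this guarantee extends to arbitrary continuous, weakly budget-feasible rules, for $n$ participants with nonnegative coalition surplus and zero singleton surplus. No single continuous rule guarantees any positive fraction, even for three participants and with access to every value and identity. If the coordinator may choose the best of $m$ continuous rules after seeing the instance, the guarantee is at most $1-1/m$ for $n\ge 3m$. For two rules and $n\ge6$, the best guarantee is exactly $1/2$. For every fixed fraction strictly between $36/37$ and $1$, the number of continuous rules required is $2^{\Theta(n)}$. In the worst case, a procedure using a fixed number of observations with Gaussian noise reproduces transfers of that quality with exponentially small probability. Finally, when every coalition's surplus is within a factor $1-\delta$ of a pairwise function, the best guarantee of one continuous rule lies between $1-\delta$ and $(1-\delta)n/(n-2)$.

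## 1 Introduction

Clustered federated learning divides participants into coalitions that train separate models. The coordinator must pay enough to keep each participant in place, and it cannot pay more than a coalition produces. It learns what a coalition produces only through noisy training runs. If transfers jump when an estimate changes slightly, repeating the estimation can produce a very different contract.

Hasan [1] models this setting as a hedonic game and studies symmetric pairwise transfers. If these are budget feasible and leave the coordinator at most a $\delta$ fraction of the welfare of an optimal partition, then some Nash-stable partition attains a $1-\delta$ fraction of optimal welfare [1, Corollary 5.12]. The proof shows that this amount is actually paid to the participants. When surplus is exactly pairwise, one linear rule therefore gives stability, optimal welfare, and full payout together. That paper notes that exact pairwise representability is restrictive, and its experiments find nearly balanced transfers to be sensitive to estimation error.

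These observations suggest looking for a richer rule that handles general surplus and remains insensitive to small errors. Either requirement is easy to meet separately. Paying only the coalitions of one optimal partition gives stability and full payout, but it is discontinuous. Paying nothing is continuous and makes every partition stable, but the participants gain nothing. We measure a rule by the fraction of optimal welfare that participants receive in the best Nash-stable partition, and we ask what continuity costs.

For nonnegative surplus with zero singleton values and weakly budget-feasible transfers, we prove five results.

1. For $n\ge3$, no continuous rule guarantees a positive fraction. In particular, a continuous rule that pays out a fixed positive share of every coalition's surplus has unbounded price of stability (Corollary 4.2).
2. A menu of $m$ continuous rules guarantees at most $1-1/m$ when $n\ge3m$. Two linear rules guarantee $1/2$, which is optimal for two rules when $n\ge6$ (Theorems 4.1 and 4.4).
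3. On the surplus class defined by the coalition-level slack condition of [1], no continuous rule guarantees more than $(1-\delta)n/(n-2)$. We also answer negatively the question in [1] of whether that condition improves the price-of-stability bound $1/(1-\delta)$ (Theorem 5.1 and Remark 5.2).
4. For every fixed $\gamma\in(36/37,1)$, the smallest menu of continuous rules that guarantees $\gamma$ has size $2^{\Theta(n)}$ (Corollary 6.5 and Theorem 6.6).
5. The exponential bound extends to every randomized procedure whose output law depends continuously on the true values. On some instance, no schedule of transfers attaining such a fraction $\gamma$ is reproduced, even approximately, with more than exponentially small probability (Theorem 6.4).

The lower bounds allow rules that are nonlinear, asymmetric, and computationally unbounded. They do not assume a potential function.

## 2 Related Work

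The closest work is [1], whose model we use. Its stability argument rests on the potential for symmetric additively separable preferences [2], and its tightness examples concern specified pair values. Hasan, Gorce, and Altman [3] study which divisions of a given game's coalition values admit a Nash-stable partition, and they obtain existence when coalitions may distribute less than their value. Hanaka, Ikeyama, and Ono [4] prove a linear price of stability for simple symmetric fractional hedonic games. These results fix either the instance or the utility function. Our bounds apply to every continuous way of assigning utilities to instances.

Bounds over whole families of sharing rules are established in cost sharing and utility design [5–8]. There the obstruction typically comes from limiting what a rule may know about the instance, or from restricting the form of the shares. Our rules see the entire instance, and each instance taken alone can be solved perfectly.

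Kumabe and Yoshida [9] study allocations that are robust to errors in a cooperative game. They construct Lipschitz approximate-core allocations for matching and spanning-tree games, and they show that exact core selections can require a Lipschitz constant linear in the number of players. Their target sets are convex, which permits averaging. The transfers that support some good partition form a union of polyhedra, and we show that even continuity can be impossible.

Our method has several precedents. Continuity yields impossibility theorems in topological social choice [10], and Smale [11] used topology to bound the branching of algorithms. Our reproducibility requirement adapts global stability [12], for which Chase, Moran, and Yehudayoff [13] proved topological lower bounds. Dixon, Pavan, Vander Woude, and Vinodchandran [14] proved related bounds for list replicability. We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [15], in a product form going back to Peleg [16], and standard shifted rounding [14, 17].

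Such topological arguments force many different solutions to occur near one input. That alone is insufficient here, because one schedule of transfers can support many partitions. On exactly pairwise surplus, a single schedule supports every optimal partition. The additional ingredient is a family of partitions of which any one schedule supports only an exponentially small share (Lemma 6.2).

## 3 Economic and Hedonic Model

### 3.1 Surplus, schedules, and stability

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge3$. An *instance* assigns a surplus $W(S)\ge0$ to every nonempty $S\subseteq\mathcal N$, with $W(\{i\})=0$. The instances form the cone
$$
\mathcal W_n=\mathbb R_{\ge0}^{D},\qquad D=2^n-n-1.
$$
We call the coalitions in a partition $\Pi$ its *blocks*. Its welfare is $\operatorname{SW}(\Pi)=\sum_{S\in\Pi}W(S)$, and $\operatorname{OPT}(W)$ is the maximum welfare of a partition.

A *schedule* $U$ specifies a real utility $U_i(S)$, meaning transfer net of participation cost, for each coalition $S$ and member $i\in S$. As in [1], $U_i(\{i\})=0$. Singleton surplus could never be paid out under this normalization, which is why we set it to zero. Write
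$$
U(S)=\sum_{i\in S}U_i(S),\qquad \operatorname{Pay}_U(\Pi)=\sum_{S\in\Pi}U(S).
$$
The schedule is weakly budget feasible for $W$, or simply *feasible*, if $U(S)\le W(S)$ for every $S$. The coordinator then retains $\operatorname{SW}(\Pi)-\operatorname{Pay}_U(\Pi)\ge0$.

Let $S_\Pi(i)$ denote the block containing $i$. A partition is *Nash stable* under $U$ if
$$
U_i(S_\Pi(i))\ge U_i(T\cup\{i\}),\qquad i\in\mathcal N,\quad T\in\Pi\cup\{\emptyset\}. \tag{1}
$$
For fixed $\Pi$, these inequalities define a closed set of schedules. The *price of stability* is $\operatorname{OPT}(W)$ divided by the largest welfare of a Nash-stable partition. It is infinite if no such partition exists.

**Lemma 3.1 (Consequences of stability).** *Let $U$ be feasible for $W$.*

*(a) In a Nash-stable partition, all utilities are nonnegative. Members of a block with zero surplus have utility zero.*

*(b) Let $|X|\ge3$. Suppose that, for each $i\in X$, some Nash-stable partition has the block $X\setminus\{i\}$ and gives $i$ utility zero. Then $U(X)\le0$.*

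*Proof.* Taking $T=\emptyset$ in (1) gives nonnegativity, and feasibility gives the rest of (a). For (b), take $T=X\setminus\{i\}$ in the partition associated with $i$. This gives $U_i(X)\le0$. Now sum over $i\in X$. ∎

### 3.2 Rules, menus, and guarantees

**Definition 3.2 (Payout guarantee).** A schedule is *$\gamma$-effective* for $W$ if it is feasible and admits a Nash-stable partition $\Pi$ with
$$
\operatorname{Pay}_U(\Pi)\ge\gamma\operatorname{OPT}(W).
$$
A *rule* maps every instance to a schedule that is feasible for it. A *menu* is a finite list of rules. It *guarantees* $\gamma$ if, for every instance, at least one of its rules returns a $\gamma$-effective schedule. Let $\Gamma(n,m)$ be the supremum of the guarantees of menus of $m$ continuous rules on $\mathcal W_n$.

Equal sharing, the Shapley value computed within each coalition, and any continuous choice of feasible pair values are continuous rules. A method that branches among $m$ continuous rules is covered by a menu of size $m$, however it chooses the branch.

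Payout combines the two quantities studied in [1]. If a stable partition has welfare at least $\operatorname{OPT}(W)/\rho$ and the coordinator retains at most a $\delta$ fraction of it, then the schedule is $(1-\delta)/\rho$-effective.

### 3.3 A fixed-point lemma

For a finite set $L$, let $\Delta(L)$ be its probability simplex. For $x\in\Delta(L)$, put
$$
\hat x_\ell=\frac{x_\ell}{\max_{k\in L}x_k}.
$$
This vector depends continuously on $x$, has the same support, and has largest entry one. On a product of simplices, we normalize each factor separately. We include the standard proof of the following form of the KKM lemma [15, 16].

**Lemma 3.3 (Product KKM lemma).** *Let $K=\Delta(L_1)\times\dots\times\Delta(L_m)$. Let $C_{r,\ell}\subseteq K$ be closed sets with $\bigcap_{\ell\in L_r}C_{r,\ell}=\emptyset$ for every $r$. Then there is $x\in K$ such that $x_{r,\ell}=0$ whenever $x\in C_{r,\ell}$.*

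*Proof.* Let $d_{r,\ell}(x)$ be the distance from $x$ to $C_{r,\ell}$, or one if that set is empty. The hypotheses give $\sum_{\ell}d_{r,\ell}(x)>0$ for all $r$ and $x$. Hence
$$
f_{r,\ell}(x)=\frac{d_{r,\ell}(x)}{\sum_{k\in L_r}d_{r,k}(x)}
$$
defines a continuous map from $K$ to itself. By Brouwer's theorem, it has a fixed point $x$. If $x\in C_{r,\ell}$, then $x_{r,\ell}=f_{r,\ell}(x)=0$. ∎

## 4 Small Menus of Continuous Rules

### 4.1 The three-participant obstruction

Among three participants, a rule with a positive guarantee must support each pair when that pair is the only valuable coalition. It must likewise pay the triple when only the triple is valuable. Continuity forces all four behaviors to occur at one instance, where they contradict Lemma 3.1(b). Using one triple for each rule extends the argument to menus.

**Theorem 4.1 (Bound for $m$ rules).** *Let $n\ge3m$, let $\varphi^1,\dots,\varphi^m$ be continuous rules, and let $\eta>0$. There is an instance $W$ with $\operatorname{OPT}(W)=m$ such that every Nash-stable partition under every $\varphi^r(W)$ has payout less than $m-1+\eta$. Consequently,*
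$$
\Gamma(n,m)\le1-\frac1m.
$$

*Proof.* Choose disjoint triples $T_1,\dots,T_m$. Let $L_r$ consist of $T_r$ and its three two-element subsets. For $x\in\prod_r\Delta(L_r)$, define
$$
W_x(S)=\begin{cases}\hat x_{r,S},&S\in L_r,\\0,&S\notin L_1\cup\dots\cup L_m.\end{cases}
$$
Any two members of $L_r$ intersect, so a partition contains at most one of them. Each $L_r$ has a member of surplus one. Thus $\operatorname{OPT}(W_x)=m$.

For $S\in L_r$, let $C_{r,S}$ be the set of $x$ for which $U=\varphi^r(W_x)$ satisfies $U(S)\ge\eta$ and admits a Nash-stable partition with block $S$. This set is closed, because the rule is continuous and there are finitely many partitions.

Suppose that some $x$ lies in all four sets $C_{r,S}$ for one $r$, and put $U=\varphi^r(W_x)$. For each $i\in T_r$, take a Nash-stable partition with block $T_r\setminus\{i\}$. Every coalition of positive surplus that contains $i$ meets this block. Hence $i$ lies in a block of zero surplus and has utility zero. Lemma 3.1(b) gives $U(T_r)\le0$, contradicting $x\in C_{r,T_r}$.

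Lemma 3.3 therefore applies. Let $x$ be the point it provides. If $x\in C_{r,S}$, then $W_x(S)=0$, so a feasible schedule cannot pay $\eta$ to $S$. Thus $x$ lies in none of the sets $C_{r,S}$.

Consider a Nash-stable partition under $\varphi^r(W_x)$. Its block from $L_r$, if any, receives less than $\eta$. Its block from each other $L_k$ receives at most one, and all remaining blocks receive zero. The total is less than $m-1+\eta$. ∎

**Corollary 4.2 (A single continuous rule).** *For $n\ge3$, we have $\Gamma(n,1)=0$. If a continuous rule satisfies $U(S)\ge(1-\delta)W(S)$ for all instances and coalitions, with a fixed $\delta<1$, then its price of stability is unbounded on $\mathcal W_n$.*

*Proof.* Apply Theorem 4.1 with $m=1$. Under the additional hypothesis, every Nash-stable partition of the resulting instance has welfare less than $\eta/(1-\delta)$, while the optimum is one. Let $\eta$ tend to zero. ∎

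Thus the exact-balance result [1, Corollary 5.9] has no continuous extension to general surplus, even with an arbitrarily large constant loss in welfare.

**Remark 4.3 (Ties are not responsible).** For a fixed menu of continuous rules, the instances at which some rule is $\gamma$-effective form a closed set. The failure in Theorem 4.1 therefore persists on a relatively open set. That set includes instances whose nonsingleton values are all positive and distinct.

### 4.2 An optimal menu of two rules

A move changes the parity of the destination's size. Paying only coalitions of one parity therefore removes the incentive to move. When $n$ is odd, we leave one participant out of the count.

**Theorem 4.4 (Two linear rules).** *For every $n\ge3$, there is a menu of two linear rules with nonnegative utilities that guarantees $1/2$ on $\mathcal W_n$. Hence $\Gamma(n,2)=1/2$ for $n\ge6$.*

*Proof.* Let $\mathcal N'=\mathcal N$ if $n$ is even, and $\mathcal N'=\mathcal N\setminus\{n\}$ otherwise. Put $k(S)=|S\cap\mathcal N'|$, and call $S$ even or odd according to $k(S)$. For $e\in\{0,1\}$, define
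$$
U^e_i(S)=\begin{cases}W(S)/k(S),&i\in\mathcal N'\text{ and }k(S)\equiv e\pmod 2,\\0,&\text{otherwise.}\end{cases}
$$
Both rules are linear, nonnegative, and feasible.

Suppose that every block of $\Pi$ has parity $e$. A participant in $\mathcal N'$ who joins another block changes its parity and receives zero. Leaving to a singleton also gives zero, and a participant outside $\mathcal N'$ always receives zero. Thus $\Pi$ is Nash stable under $U^e$. Its payout equals its welfare, since a block with $k(S)=0$ is a singleton. It suffices to find such a partition with half the optimal welfare.

Let $\Pi^\star$ be optimal, and let $w_e$ be the total surplus of its blocks of parity $e$. Since $|\mathcal N'|$ is even, merging all odd blocks gives a partition into even blocks. Its welfare is at least $w_0$.

Let $Y$ be the union of the even blocks of $\Pi^\star$. If $Y$ is empty or meets $\mathcal N'$, it can be split into blocks that each contain exactly one member of $\mathcal N'$. This gives a partition into odd blocks with welfare at least $w_1$. One of the two partitions then suffices, because $w_0+w_1=\operatorname{OPT}(W)$.

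In the remaining case, $n$ is odd and $Y=\{n\}$. The odd blocks partition $\mathcal N'$, so there are at least two of them. Add participant $n$ to one of least surplus. All blocks are now odd, and the unchanged blocks carry at least half the optimal welfare.

The matching bound is Theorem 4.1 with $m=2$. ∎

## 5 Nearly Pairwise Surplus

### 5.1 The coalition-level slack condition

Symmetric pair values $v$ define the schedule $U_i(S)=\sum_{j\in S\setminus\{i\}}v_{ij}$. It pays coalition $S$ the amount
$$
q_v(S)=2\sum_{\{i,j\}\subseteq S}v_{ij}.
$$
For $\delta\in(0,1)$, let $\mathcal W_n^\delta$ consist of the instances for which some $v$ satisfies
$$
(1-\delta)W(S)\le q_v(S)\le W(S)\qquad\text{for every }S. \tag{2}
$$
This is the coalition-level condition in [1, Corollary 5.12]. On this class, replacing pairwise transfers by any continuous rule gains nothing asymptotically.

**Theorem 5.1 (Optimality of the relative-slack bound).** *Let $n\ge3$ and $\delta\in(0,1)$, and consider rules defined on $\mathcal W_n^\delta$.*

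*(a) Some continuous rule guarantees $1-\delta$. No continuous rule guarantees more than $(1-\delta)n/(n-2)$.*

*(b) If a continuous rule satisfies $U(\mathcal N)>0$ whenever $W(\mathcal N)>0$, then the supremum of its price of stability is at least $(1-2/n)/(1-\delta)$.*

*Proof.* Applied to pairs, (2) gives $v\ge0$. Hence, for an optimal partition $\Pi^\star$,
$$
W(\mathcal N)\ge q_v(\mathcal N)\ge\sum_{S\in\Pi^\star}q_v(S)\ge(1-\delta)\operatorname{OPT}(W).
$$
Dividing $W(\mathcal N)$ equally and paying nothing elsewhere therefore guarantees $1-\delta$.

For the lower bounds, put $q(S)=|S|(|S|-1)$ and $\lambda=1/(1-\delta)$, and fix $\eta>0$. Let $L$ contain the $n$ coalitions $\mathcal N\setminus\{i\}$. In part (a), let it also contain $\mathcal N$. For $x\in\Delta(L)$, define
$$
W_x(S)=\begin{cases}\bigl(1+(\lambda-1)\hat x_S\bigr)q(S),&S\in L,\\q(S),&S\notin L.\end{cases}
$$
This instance satisfies (2) with all pair values equal to one, and $\operatorname{OPT}(W_x)\ge\lambda(n-1)(n-2)$.

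Let $U$ be the schedule that the rule assigns to $W_x$. Each $S\in L$ belongs to exactly one partition $\Pi_S$, whose welfare is $W_x(S)$ and whose payout is $U(S)$. A partition with no block in $L$ has welfare at most $q(\mathcal N)$.

Let $C_S$ be the closed set of $x$ at which $\Pi_S$ is Nash stable and

- in part (a), $U(S)\ge q(\mathcal N)+\eta$;
- in part (b), $W_x(S)\ge q(\mathcal N)+\eta$.

At a common point of these sets, Lemma 3.1(b) would give $U(\mathcal N)\le0$. This contradicts membership in $C_{\mathcal N}$ in part (a), and the hypothesis in part (b).

Take $x$ from Lemma 3.3. If $x\in C_S$, then $x_S=0$, and so $U(S)\le W_x(S)=q(S)\le q(\mathcal N)$. This contradicts the definition of $C_S$. Thus every Nash-stable partition at $W_x$ has payout, in part (a), or welfare, in part (b), less than $n(n-1)+\eta$. Compare this with $\lambda(n-1)(n-2)$ and let $\eta$ tend to zero. ∎

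**Remark 5.2 (Prescribed pair values).** The question following [1, Proposition 5.13] asks whether (2) improves the price-of-stability bound $1/(1-\delta)$. For prescribed pair values, a small change to the example there shows that it does not. Take $n=3$, $v_{12}=1$, and $v_{13}=v_{23}=\epsilon>0$. Let $W=q_v$, except that $W(\{1,2\})=2/(1-\delta)$. A singleton always gains by joining another block, so only the grand coalition is Nash stable. The price of stability is at least $1/((1-\delta)(1+2\epsilon))$. Theorem 5.1(b) shows that, as $n$ grows, no continuous redesign that retains at most a $\delta$ fraction of each coalition's surplus does better.

### 5.2 The partition-level slack condition

The main hypothesis of [1, Corollary 5.12] restricts slack only at an optimal partition. Here continuity is costly even when pairwise schedules solve every individual instance exactly.

**Proposition 5.3 (Zero slack cannot be selected continuously).** *Let $n=3$, and consider the instances whose four nonsingleton values lie in $[1/3,1]$ and have maximum one. Each has a feasible pairwise schedule that retains nothing at an optimal partition. No continuous rule on this class guarantees more than $1/3$.*

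*Proof.* If $W(\mathcal N)=1$, set every pair value to $1/6$. Otherwise some pair has surplus one. Give it pair value $1/2$ and give the other two pairs value $-1$. In both cases, the schedule is feasible and pays out all of an optimal partition's welfare.

For the lower bound, repeat the proof of Theorem 4.1 with $m=1$, using $W_x(S)=(1+2\hat x_S)/3$ and the payment threshold $1/3+\eta$. The four closed sets again have no common point. Since $x_S=0$ implies $W_x(S)=1/3$, the point given by Lemma 3.3 lies in none of them. At that instance, the optimum is one and every stable payout is less than $1/3+\eta$. ∎

## 6 Near-Optimal Guarantees

Theorem 4.1 leaves open the possibility that about $1/\epsilon$ rules guarantee $1-\epsilon$. We now show that exponentially many are required for small fixed $\epsilon$. The construction couples many triples through large coalitions, called anchors. Each anchor prescribes which coalition should form inside every triple.

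### 6.1 The construction

Let $n\ge5$ and $g=\lfloor(n-2)/3\rfloor$. Choose disjoint triples
$$
T_j=\{(j,1),(j,2),(j,3)\},\qquad j=1,\dots,g,
$$
and a set $H$ of two further participants. Let $L=\{0,1,2,3\}^g$. For $t\in L$, let $|t|$ be the number of its nonzero entries, and define the *anchor*
$$
A_t=H\cup\{(j,t_j):t_j\ne0\}.
$$
For $z\in[0,1]^L$, set
$$
W^z(S)=\begin{cases}
30,&S\subset T_j\text{ and }|S|=2,\\
36,&S=T_j,\\
z_t\,(6|t|+g),&S=A_t,\\
0,&\text{otherwise.}
\end{cases}
$$
Write $\overline W$ for the instance in which every $z_t$ equals one. Then $W^z\le\overline W$.

**Lemma 6.1 (High welfare requires an anchor).** *If $\max_t z_t=1$, then $\operatorname{OPT}(W^z)=37g$. Every partition of welfare greater than $36g$ has a block $A_t$ with $z_t>0$.*

*Proof.* Each triple contains at most one block of positive surplus. A partition without an anchor of positive surplus therefore has welfare at most $36g$.

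All anchors contain $H$, so a partition contains at most one. If it contains $A_t$, its welfare is at most
$$
(6|t|+g)+30|t|+36(g-|t|)=37g.
$$
Equality is attained when $z_t=1$ and every $T_j\setminus A_t$ is a block. ∎

### 6.2 One schedule supports few anchors

Fix $\theta>0$. Let $G_t$ be the set of schedules that are feasible for $\overline W$ and admit a Nash-stable partition with block $A_t$ and payout at least $(36+\theta)g$. It is a finite union of closed polyhedra. For $\tau\ge0$, let $G_t^\tau$ be its closed $\tau$-neighborhood in the maximum norm.

Let $\nu$ be the product distribution on $L$ under which each entry equals $0$ with probability $1/2$, and equals each of $1,2,3$ with probability $1/6$.

A schedule faces a choice in each triple. If it underpays the triple, it loses payout when $t_j=0$. If it pays the triple well, then for $t_j\ne0$ the anchor must match what participant $(j,t_j)$ would gain by rejoining the other two. For most $t$, the anchor cannot afford this.

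**Lemma 6.2 (Few anchors per schedule).** *Let $0\le\tau<\theta/3$. Every schedule $V$, feasible or not, satisfies*
$$
\nu\{t:V\in G_t^\tau\}\le\exp\!\left(-\frac{(\theta-3\tau)^2g}{162}\right).
$$

*Proof.* Define the following quantities, which depend only on $V$:
$$
u_{ja}=\min\bigl\{36,\max\{0,V_{(j,a)}(T_j)\}\bigr\},\qquad s_j=\min\{36,\;u_{j1}+u_{j2}+u_{j3}\},
$$
$$
Z_j(0)=\max\{30,s_j\},\qquad Z_j(a)=39-\frac{u_{ja}}2\quad(a=1,2,3).
$$
All values of $Z_j$ lie in $[21,39]$.

Suppose that $V\in G_t^\tau$. Choose $U\in G_t$ with $\|U-V\|_\infty\le\tau$, and let $\Pi$ be a partition witnessing $U\in G_t$. Let $y_j$ be the amount that $U$ pays to the nonsingleton block of $\Pi$ inside $T_j$, or zero if there is none. For $t_j\ne0$, put $b_j=U_{(j,t_j)}(A_t)$. By feasibility and Lemma 3.1(a),
$$
\operatorname{Pay}_U(\Pi)=U(A_t)+\sum_jy_j,\qquad\sum_{j:t_j\ne0}b_j\le U(A_t)\le6|t|+g.
$$
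The second relation gives $U(A_t)\le\frac32(6|t|+g)-\frac12\sum_{j:t_j\neq0}b_j$. Therefore
$$
\operatorname{Pay}_U(\Pi)\le\frac{3g}2+\sum_{j:t_j=0}y_j+\sum_{j:t_j\ne0}\Bigl(9+y_j-\frac{b_j}2\Bigr). \tag{3}
$$
We claim that the term indexed by $j$ in (3) is at most $Z_j(t_j)+3\tau$.

First let $t_j=0$. If $T_j$ is not a block, then $y_j\le30$. If it is a block, its three utilities under $U$ are nonnegative and sum to at most $36$. Each lies in $[0,36]$ and within $\tau$ of the corresponding entry of $V$, so it is at most $u_{ja}+\tau$. Hence $y_j\le s_j+3\tau$.

Next let $t_j=a\ne0$. If $T_j\setminus\{(j,a)\}$ is not a block, then $y_j=0$ and the term is at most $9$. If it is a block, then $y_j\le30$, and participant $(j,a)$ can move to it. Nash stability gives
$$
b_j\ge\max\{0,U_{(j,a)}(T_j)\}\ge u_{ja}-\tau.
$$
The term is then at most $39-u_{ja}/2+\tau/2$. This proves the claim.

Since the payout is at least $(36+\theta)g$, every $t$ with $V\in G_t^\tau$ satisfies
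$$
\sum_{j=1}^gZ_j(t_j)\ge\Bigl(\frac{69}2+\theta-3\tau\Bigr)g. \tag{4}
$$
Under $\nu$, the variables $Z_j(t_j)$ are independent, and
$$
\mathbb E\,Z_j(t_j)=\frac12\max\{30,s_j\}+\frac{39}2-\frac1{12}\sum_{a=1}^3u_{ja}
\le\frac{39}2+\frac12\Bigl(\max\{30,s_j\}-\frac{s_j}6\Bigr)\le\frac{69}2.
$$
The last step uses $0\le s_j\le36$.

Hoeffding's inequality [18] states that a sum of $g$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by at least $dg$ with probability at most $\exp(-2d^2g/\ell^2)$. Apply it to (4) with $\ell=18$ and $d=\theta-3\tau$. ∎

### 6.3 Reproducibility and menu size

We state the lower bound for randomized procedures, which covers menus and estimation together.

**Definition 6.3 (Continuous procedure).** A *continuous procedure* assigns to every $W\in\mathcal W_n$ a probability distribution $\mu_W$ on schedules, such that $\mu_{W_k}$ converges weakly to $\mu_W$ whenever $W_k\to W$. Its output need not be feasible.

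For example, suppose that the coordinator observes every coalition value a fixed finite number of times, with independent Gaussian errors of fixed positive variance. It may then apply any measurable method, including a discontinuous one such as exact welfare optimization. The law of the observations is continuous in $W$ in total variation, so the law of the output is too. The result is a continuous procedure.

**Theorem 6.4 (Exponential bound on reproducibility).** *Let $n\ge5$, $\gamma\le1$, and $\kappa\ge0$, with $\gamma-\kappa>36/37$. Suppose that a continuous procedure has the following property. For every $W\in\mathcal W_n$, there is a $\gamma$-effective schedule $U$ such that*
$$
\mu_W\Bigl\{V:\|V-U\|_\infty\le\kappa\,\frac{\operatorname{OPT}(W)}n\Bigr\}\ge p.
$$
*Then*
$$
p\le\exp\!\left(-\frac{\bigl(37(\gamma-\kappa)-36\bigr)^2}{162}\Bigl\lfloor\frac{n-2}3\Bigr\rfloor\right).
$$

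*Proof.* Set $\theta=37\gamma-36$ and $\tau=37\kappa/3$. Then $\theta-3\tau=37(\gamma-\kappa)-36>0$. For $x\in\Delta(L)$, write $\mu_x$ for the output law at $W^{\hat x}$, and define
$$
C_t=\{x\in\Delta(L):\mu_x(G_t^\tau)\ge p\}.
$$
If $x_k\to x$, weak convergence and closedness of $G_t^\tau$ give $\mu_x(G_t^\tau)\ge\limsup_k\mu_{x_k}(G_t^\tau)$. Thus $C_t$ is closed.

Fix $x$, and let $U$ be the schedule that the hypothesis provides for $W^{\hat x}$. It has a Nash-stable partition with payout, and hence welfare, at least $37\gamma g=(36+\theta)g$. By Lemma 6.1, this partition has a block $A_t$ with $x_t>0$. Since $U$ is also feasible for $\overline W$, we have $U\in G_t$. The tolerance in the hypothesis is $37\kappa g/n\le\tau$, so $x\in C_t$.

Every $x$ therefore lies in some $C_t$ with $x_t>0$. By Lemma 3.3, the sets $C_t$ must have a common point $x^\star$. Averaging over $t$ and applying Lemma 6.2 gives
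$$
p\le\sum_{t\in L}\nu(t)\,\mu_{x^\star}(G_t^\tau)
=\mathbb E_{V\sim\mu_{x^\star}}\,\nu\{t:V\in G_t^\tau\}
\le\exp\!\left(-\frac{(\theta-3\tau)^2g}{162}\right).\qquad∎
$$

The bound does not depend on the number of observations. It also permits every entry of the schedule to deviate by a fixed fraction of optimal welfare per participant.

**Corollary 6.5 (Exponentially many rules).** *Let $n\ge5$ and $36/37<\gamma\le1$. If a menu of $m$ continuous rules guarantees $\gamma$ on $\mathcal W_n$, then*
$$
m\ge\exp\!\left(\frac{(37\gamma-36)^2}{162}\Bigl\lfloor\frac{n-2}3\Bigr\rfloor\right).
$$
*In particular, a menu of exactly budget-balanced continuous rules needs $2^{\Omega(n)}$ members to achieve any fixed price of stability below $37/36$.*

*Proof.* Choosing a rule uniformly at random is a continuous procedure. It satisfies the hypothesis of Theorem 6.4 with $\kappa=0$ and $p=1/m$. Under exact balance, payout equals welfare, which gives the second statement. ∎

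### 6.4 A matching upper bound

One rule for each partition would suffice, but there are $2^{\Theta(n\log n)}$ partitions. Shifted rounding reduces the count to one more than the number of nonsingleton coalitions.

**Theorem 6.6 (Exponentially many rules suffice).** *For every $n\ge3$ and $\epsilon\in(0,1)$, some menu of $2^n-n$ continuous rules guarantees $1-\epsilon$ on $\mathcal W_n$. Hence, for each fixed $\gamma\in(36/37,1)$, the smallest menu of continuous rules guaranteeing $\gamma$ has size $2^{\Theta(n)}$.*

*Proof.* Put $h=2\epsilon/n$. For $r=0,\dots,D$, let $\Lambda_r=h\bigl(\mathbb Z+r/(D+1)\bigr)$. The points of $\mathbb R^D$ with no coordinate in $\Lambda_r$ form disjoint open cubes of side $h$. For each cube $Q$, fix a partition $\Pi_Q$ of maximum welfare when the nonsingleton values are given by the center of $Q$.

For $W\ne0$, put $M=\max_SW(S)$ and $z=W/M$, and define
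$$
\psi_r(z)=\min\Bigl\{1,\ \frac{2(D+1)}h\min_{|S|\ge2}\operatorname{dist}(z_S,\Lambda_r)\Bigr\}.
$$
If $\psi_r(z)>0$, let $Q$ be the cube of grid $r$ that contains $z$. Rule $r$ sets
$$
U_i(S)=\psi_r(z)\,\frac{W(S)}{|S|}\qquad(i\in S\in\Pi_Q)
$$
and pays nothing elsewhere. If $\psi_r(z)=0$ or $W=0$, it pays nothing at all.

This rule is feasible, and it is continuous while $z$ stays in one cube. Its entries are at most $\psi_r(z)M$, so it is also continuous at cube boundaries and at $W=0$. The partition $\Pi_Q$ is Nash stable, because every move produces a singleton or a coalition outside $\Pi_Q$, and both pay zero.

Points of different sets $\Lambda_r$ are at least $h/(D+1)$ apart. Each coordinate of $z$ can therefore cause $\psi_r(z)<1$ for at most one $r$. There are $D$ coordinates and $D+1$ rules, so some $r$ has $\psi_r(z)=1$. That rule pays out the whole welfare of $\Pi_Q$.

A partition has at most $n/2$ nonsingleton blocks. Its welfare at $z$ and at the center of $Q$ thus differ by at most $nh/4$. Since $M\le\operatorname{OPT}(W)$,
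$$
\operatorname{SW}(\Pi_Q)\ge\operatorname{OPT}(W)-\frac{nh}2M\ge(1-\epsilon)\operatorname{OPT}(W).
$$
The final statement follows from this construction and Corollary 6.5. ∎

## 7 Scope of the Impossibility Claims

The results concern Nash stability. Destination consent would allow incumbents to block the moves used in Lemmas 3.1 and 6.2, and we make no claim about individual stability. The lower bounds on $\mathcal W_n$ extend to larger domains, including those with negative surplus. The positive results are proved only for nonnegative surplus with zero singleton values.

The hard instances in Sections 4 and 6 are not monotone. The model of [1] permits this, since adding participants can harm a coalition's model. We do not claim that these instances arise from a particular learning task.

Theorem 6.4 limits how often nearly the same good schedule recurs. It does not prevent a procedure from returning a different good schedule on each run. Its constant in the exponent is small, so its force is asymptotic. The threshold $36/37$ is not claimed to be optimal. As $n$ grows, the best guarantee of subexponential menus lies between $1/2$ and $36/37+o(1)$, and its exact value remains open.

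## 8 Conclusion

On exactly pairwise surplus, one linear rule supports an optimal Nash-stable partition and pays out all of its welfare. On surplus within a factor $1-\delta$ of a pairwise function, the guarantee $1-\delta$ from [1] is asymptotically the best available to a continuous rule. On general nonnegative surplus with zero singleton values, one continuous rule guarantees no positive payout fraction, and two guarantee exactly one half once $n\ge6$. Every fixed fraction strictly between $36/37$ and one requires $2^{\Theta(n)}$ rules. An extension of the pairwise guarantees must therefore restrict the surplus, weaken the stability requirement, or accept transfers that change abruptly with the estimated values.
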